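# The Exact Set of Convergence Curves of the Spectral RMIL+ Conjugate Gradient Method Under Wolfe Line Search in Dimension at Least Three

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Awwal *et al.* stated that their spectral RMIL+ (sRMIL+) conjugate gradient method satisfies $\liminf\|g_k\|=0$ under the weak Wolfe line search, for objectives that are bounded below and have a Lipschitz gradient. Under the same hypotheses, this paper determines all sequences of gradient norms that a nonterminating run can produce. In dimension $n\ge3$, a positive sequence $(\gamma_k)$ occurs, for some objective and some choice of Wolfe steps, if and only if it is bounded and
$$\sum_{k\ge0}(\gamma_k+\gamma_{k+1})\Big(\sum_{i\le k}\gamma_i^{-2}\Big)^{-1/2}<\infty .$$
This condition is necessary in every dimension, but it is not sufficient in the plane. The result is quantitative in both directions and extends to Hölder gradients. A different exact condition is obtained for the variant of the method that satisfies $g_k^Td_k=-\|g_k\|^2$. The displayed condition also characterizes the Hu–Storey and Gilbert–Nocedal hybrid methods for $n\ge3$, under the strong Wolfe line search with $\sigma<1/2$.

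**INDEX TERMS** Spectral conjugate gradient method, Wolfe line search, global convergence, prescribed convergence curves, Whitney extension.

## I. INTRODUCTION

This paper concerns the problem
$$\min f(x),\quad x\in\mathbb R^n, \tag{1}$$
where $f$ is continuously differentiable with gradient $g$. Write $g_k=g(x_k)$, $\gamma_k=\|g_k\|$ and $y_k=g_{k+1}-g_k$. A spectral conjugate gradient (CG) method [1] for (1) has the form
$$x_{k+1}=x_k+t_kd_k,\qquad d_0=-g_0,\qquad d_k=-\theta_kg_k+\beta_kd_{k-1}\quad(k\ge1). \tag{2}$$
The Fletcher–Reeves (FR) and Polak–Ribière–Polyak (PRP) methods use $\theta_k=1$ and
$$\beta_k^{FR}=\frac{\gamma_k^2}{\gamma_{k-1}^2},\qquad \beta_k^{PRP}=\frac{g_k^Ty_{k-1}}{\gamma_{k-1}^2}.$$
Fix $0<\delta<\sigma<1$. A step $t_k>0$ is a weak Wolfe step if
$$f(x_{k+1})\le f(x_k)+\delta t_kg_k^Td_k, \tag{3}$$
$$g_{k+1}^Td_k\ge\sigma g_k^Td_k. \tag{4}$$
It is a strong Wolfe step if also $|g_{k+1}^Td_k|\le\sigma|g_k^Td_k|$.

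Rivaie *et al.* [2] changed the PRP denominator to $\|d_{k-1}\|^2$. Dai [3] truncated their parameter to
$$\beta_k^{RMIL+}=\begin{cases}g_k^Ty_{k-1}/\|d_{k-1}\|^2,&0\le g_k^Tg_{k-1}\le\gamma_k^2,\\ 0,&\text{otherwise.}\end{cases} \tag{5}$$
The sRMIL+ method of Awwal *et al.* [4] combines (5) with
$$\theta_k=-\frac{g_{k-1}^Td_{k-1}}{\|d_{k-1}\|^2}+\beta_k\frac{g_k^Td_{k-1}}{\gamma_k^2}. \tag{6}$$
Their main result [4, Theorem 2] states that weak Wolfe steps give $\liminf\gamma_k=0$ if $f$ is bounded below and $g$ is Lipschitz continuous near the initial level set. Related RMIL methods are shown to converge under the strong Wolfe line search in [5], [6].

Stronger conclusions have been reached by adding safeguards to CG methods. Chan-Renous-Legoubin and Royer [7] obtain complexity bounds from a restart test. Mohammad *et al.* [8] use restarts that keep $\|d_k\|/\gamma_k$ bounded, and prove $\gamma_k\to0$ with Wolfe steps and an $O(\epsilon^{-2})$ iteration bound with Armijo steps. For steepest descent, worst-case rates and slow examples are studied in [9], [10].

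These results either bound the *convergence curve* $(\gamma_k)$ or exhibit particular curves. A complete theory would say which curves are possible, as Greenbaum, Pták and Strakoš [11] did for the linear solver GMRES. We know of no such description for a nonlinear CG method, and we give one here. The objectives considered are bounded below and have a Lipschitz or Hölder gradient. The contributions are the following.

- In every dimension, the curves of sRMIL+ satisfy an explicit summability condition that is strictly stronger than $\liminf\gamma_k=0$ (Theorem 1).
- For $n\ge3$, every bounded positive sequence satisfying this condition is generated exactly (Theorem 2). Thus nothing more about the gradient norms follows from the hypotheses of [4]. This converse fails for $n\le2$ (Proposition 1).
- The proof in [4] uses a descent identity that (6) does not provide (Remark 1). Theorems 1 and 2 cover both the published method and the variant for which the identity holds.
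- The description carries over to two classical hybrid methods with strong Wolfe steps and $\sigma<1/2$ (Theorem 3).

Section II presents the algorithm. Section III proves that the conditions are necessary, and Section IV proves that they are sufficient. Sections V and VI contain applications, and Section VII concludes.

## II. THE ALGORITHM

We call the published method, given by (5) and (6), *Method I*. *Method II* uses (5) and
$$\theta_k=1+\beta_k\frac{g_k^Td_{k-1}}{\gamma_k^2}. \tag{7}$$
This spectral parameter was used with $\beta_k^{FR}$ by Zhang, Zhou and Li [12], and with $\beta_k^{PRP}$ by Cheng [13].

**Algorithm 1** (Methods I and II)

*Step 1.* Choose $x_0$ and put $k=0$.

*Step 2.* Stop if $g_k=0$.

*Step 3.* Form $d_k$ from (2) and (5), with (6) for Method I or (7) for Method II.

*Step 4.* Take any $t_k>0$ satisfying (3) and (4).

*Step 5.* Put $x_{k+1}=x_k+t_kd_k$, increase $k$ by one and return to Step 2.

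Conditions (3) and (4) depend only on the step $t_kd_k$, so we remove the scale of $d_k$. Put
$$u_k=\frac{d_k}{\|d_k\|},\qquad z_k=-g_k^Tu_k,\qquad q_k=\frac{u_k}{z_k},\qquad P_k=I-\frac{g_kg_k^T}{\gamma_k^2}.$$
Write (5) as $\beta_k=\rho_k\gamma_k^2/\|d_{k-1}\|^2$. Here $\rho_k=1-g_k^Tg_{k-1}/\gamma_k^2$ if this number lies in $[0,1]$, and $\rho_k=0$ otherwise. In particular,
$$0\le\rho_k\le\min\{1,\ \|y_{k-1}\|/\gamma_k\}. \tag{8}$$

Both methods have $d_k=-\xi_kg_k+\beta_kP_kd_{k-1}$, where $\xi_k=z_{k-1}/\|d_{k-1}\|$ for Method I and $\xi_k=1$ for Method II. Hence $g_k^Td_k=-\xi_k\gamma_k^2$. By induction, each $d_k$ is a descent direction and $0<z_k\le\gamma_k$. Dividing $d_k$ by $\xi_k\gamma_k^2$ gives
$$q_0=-\frac{g_0}{\gamma_0^2},\qquad q_k=-\frac{g_k}{\gamma_k^2}+\rho_k\mu_kP_kq_{k-1}, \tag{9}$$
where $\mu_k=1$ for Method I and $\mu_k=z_{k-1}^2/\gamma_{k-1}^2\le1$ for Method II. Multiplying (9) by $\gamma_k^2$ shows that Method I searches along the rays of Cheng's PRP method [13], restarted by the test in (5).

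*Assumption A:*

1) $\Delta:=f(x_0)-\inf f$ is finite.
2) There are $L>0$ and $\nu\in(0,1]$ such that $\|g(x)-g(y)\|\le L\|x-y\|^\nu$ for all $x,y$ in $\Omega=\{x:f(x)\le f(x_0)\}$.

The hypotheses of [4] imply Assumption A with $\nu=1$. From now on $\nu$ is fixed and $p=1/\nu$, so the Lipschitz case is $p=1$.

*Remark 1:* Equation (16) of [4] asserts that $\xi_k=1$ for Method I. In fact $\xi_2=\gamma_1^2/\|d_1\|^2$. This is less than one whenever $\beta_1P_1d_0\ne0$, for example after an exact first step. Also, the bound $\|d_k\|^2/\gamma_k^4\le\sum_{i\le k}1/\gamma_i$ of [4, Theorem 1] fails at $k=0$ if $\gamma_0<1$. Neither statement is used below.

## III. CONVERGENCE ANALYSIS

For a positive sequence $\gamma=(\gamma_k)_{k\ge0}$, define
$$w_k=\Big(\sum_{i=0}^k\gamma_i^{-2}\Big)^{-1/2},\qquad\lambda_k=(\gamma_k+\gamma_{k+1})^p,$$
and
$$\Phi_{\rm I}(\gamma)=\sup_k\gamma_k^{1+p}+\sum_{k\ge0}\lambda_kw_k, \tag{10}$$
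$$\Phi_{\rm II}(\gamma)=\sup_k\gamma_k^{1+p}+\sum_{k\ge1}\gamma_k^p\min\{\gamma_{k-1},\gamma_k\}. \tag{11}$$
We write $\Phi$ for the functional belonging to the method under discussion.

In the first lemma, the bound $z_k\ge w_k$ is the classical estimate for the FR method [14], [15]. Inequality (12) is a version of Powell's angle estimate for the PRP method [16].

*Lemma 1:* Method I satisfies $z_k\ge w_k$. Method II satisfies $z_k\ge\min\{\gamma_{k-1},\gamma_k\}/\sqrt2$ for $k\ge1$. With $K=(2-\sigma)/(1-\sigma)$, both satisfy
$$z_k\gamma_{k+1}\le K\|y_k\|\,z_{k+1}. \tag{12}$$

*Proof:* The two terms in (9) are orthogonal and $\|q_k\|=1/z_k$. Hence
$$z_k^{-2}\le\gamma_k^{-2}+\rho_k^2\mu_k^2z_{k-1}^{-2}. \tag{13}$$
For Method I, induction gives $z_k\ge w_k$. For Method II, the claim follows from $\mu_k/z_{k-1}\le1/\gamma_{k-1}$.

Condition (4) gives
$$\|y_k\|\ge y_k^Tu_k\ge(1-\sigma)z_k. \tag{14}$$
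By (8), (13) and (14), $\gamma_{k+1}/z_{k+1}\le1+\|y_k\|/z_k\le K\|y_k\|/z_k$. □

For $p=1$, Zoutendijk's condition [14] reads $\sum z_k^2<\infty$. The next lemma replaces one factor $z_k$ by the larger number $\gamma_k$. Its separate treatment of small and large gradient changes is in the spirit of Property (∗) of Gilbert and Nocedal [17].

*Lemma 2:* Let Assumption A hold. Consider any descent method with weak Wolfe steps that satisfies (12) for some $K>0$. If $\gamma_0,\dots,\gamma_N>0$, then
$$\gamma_N^{1+p}\le(1+p)L^p\Delta,\qquad\sum_{k<N}z_k\|y_k\|^p\le\frac{L^p\Delta}{\delta}, \tag{15}$$
$$\sum_{k=0}^Nz_k\gamma_k^p\le C_0L^p\Delta,\qquad C_0=\frac{2(2K+1+p)^p}{\delta}+2(1+p). \tag{16}$$

*Proof:* Let $\phi(t)=f(x_N-tg_N/\gamma_N)$ and $t^*=(\gamma_N/L)^p$. As long as the moving point lies in $\Omega$, we have $\phi'(t)\le-\gamma_N+Lt^\nu$, which is negative for $t<t^*$. So the point cannot leave $\Omega$ before time $t^*$. Integration gives $\Delta\ge\phi(0)-\phi(t^*)\ge\gamma_Nt^*/(1+p)$, which is the first bound in (15). The second follows by summing
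$$z_k\|y_k\|^p\le L^pz_k\|x_{k+1}-x_k\|\le \frac{L^p}{\delta}\big(f(x_k)-f(x_{k+1})\big).$$

Put $A_k=z_k\gamma_k^p$ and $c=1/(2K+1+p)$. Bernoulli's inequality gives $(1-c)^{1+p}\ge1-(1+p)c=2Kc$. Let $k<N$. If $\|y_k\|>c\gamma_k$, then $A_k\le c^{-p}z_k\|y_k\|^p$. Otherwise $\gamma_{k+1}\ge(1-c)\gamma_k$, and (12) yields
$$A_{k+1}\ge\frac{z_k\gamma_{k+1}^{1+p}}{K\|y_k\|}\ge\frac{(1-c)^{1+p}}{Kc}A_k\ge2A_k.$$
In both cases $A_k\le c^{-p}z_k\|y_k\|^p+\frac12A_{k+1}$. Summing over $k<N$ and adding $A_N$, we get
$$\frac12\sum_{k=0}^NA_k\le\frac{L^p\Delta}{\delta c^p}+A_N.$$
Since $A_N\le\gamma_N^{1+p}$, (16) follows from (15). □

*Theorem 1:* Let Assumption A hold, with any $n\ge1$. Every nonterminating run of Method I or Method II satisfies
$$\Phi(\gamma)\le C_1L^p\Delta, \tag{17}$$
where $C_1$ depends only on $\delta,\sigma,\nu$. In particular, $\liminf\gamma_k=0$.

*Proof:* The supremum in (10) and (11) is bounded by (15). Since
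$$\lambda_k\le(2\gamma_k+\|y_k\|)^p\le3^p(\gamma_k^p+\|y_k\|^p),$$
Lemma 2 gives $\sum z_k\lambda_k\le3^p(C_0+1/\delta)L^p\Delta$. Inserting the lower bounds for $z_k$ from Lemma 1 proves (17).

If $\liminf\gamma_k>0$, there is an $\epsilon>0$ with $\gamma_k\ge\epsilon$ for all $k$. Then $w_k\ge\epsilon/\sqrt{k+1}$, and the series in (10) and (11) both diverge. This contradicts (17). □

## IV. PRESCRIBED CONVERGENCE CURVES

Call a positive sequence *attainable in $\mathbb R^n$* by a method if it equals $(\|g_k\|)$ for some run of that method on a problem satisfying Assumption A. We now show that $\Phi(\gamma)<\infty$ makes $\gamma$ attainable when $n\ge3$.

We construct the iterates first and the objective afterwards. Mascarenhas [18] used Whitney extension in this way, and Diao [19] used a cone of directions to keep a polygonal orbit away from itself. The difficulty here is that an arbitrary sequence $\gamma$ may force infinitely many turns that are almost right angles.

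The extension theorem is used in the following form [20, Ch. VI, §2.3, Theorem 4]. Let $E\subset\mathbb R^3$ be closed. Suppose $F:E\to\mathbb R$ and $G:E\to\mathbb R^3$ satisfy $|F|\le H$, $\|G\|\le H$ and, for all $x,y\in E$,
$$\|G(y)-G(x)\|\le H\|y-x\|^\nu,\qquad|F(y)-F(x)-G(x)^T(y-x)|\le H\|y-x\|^{1+\nu}. \tag{18}$$
Then there is an $f\in C^1(\mathbb R^3)$ with $f=F$ and $\nabla f=G$ on $E$. Moreover, $\sup|f|$ and the $\nu$-Hölder constant of $\nabla f$ are at most $CH$, where $C$ depends only on $\nu$.

An *orbit* for $\gamma$ consists of vectors $g_k,u_k\in\mathbb R^3$ and lengths $\ell_k>0$, $k\ge0$, with $\|g_k\|=\gamma_k$, $\|u_k\|=1$ and $z_k:=-g_k^Tu_k>0$. Put $T_k=\sum_{i<k}\ell_i$ for $0\le k\le\infty$. Let $X:[0,T_\infty)\to\mathbb R^3$ be the polygonal path with $X(0)=0$ and $X'=u_k$ on $(T_k,T_{k+1})$. The orbit is *admissible* if

(i) $0\le g_{k+1}^Tu_k\le\sigma z_k$ for all $k$;

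(ii) $\gamma_k\le1$ and $\ell_k\ge\lambda_k$ for all $k$, and $\sum z_k\ell_k\le2^{p+1}$;

(iii) $|s'-s|\le33\|X(s')-X(s)\|$ for all $s,s'$.

*Lemma 3:* For every admissible orbit there is an $f\in C^1(\mathbb R^3)$ such that $\nabla f(X(T_k))=g_k$ and each step from $X(T_k)$ to $X(T_{k+1})$ is a strong Wolfe step. Both $\sup|f|$ and the $\nu$-Hölder constant of $\nabla f$ are bounded in terms of $\delta$ and $\nu$. If $g_{k+1}^Tu_k=0$, step $k$ ends at the first stationary point of the restriction of $f$ to the search ray.

*Proof:* Let $M=2/(1-\delta)$. For $0\le\tau\le1$, define
$$G(T_k+\tau\ell_k)=g_k+\tau^M(g_{k+1}-g_k),\qquad F(s)=\int_0^sG(t)^TX'(t)\,dt.$$
Then $\|G\|\le1$. On segment $k$, condition (i) gives
$$F'=-z_k+\tau^M(z_k+g_{k+1}^Tu_k)\in[-z_k,\sigma z_k]. \tag{19}$$
Thus $|F|\le2^{p+1}$ by (ii), and
$$F(T_{k+1})-F(T_k)\le-\Big(1-\frac2{M+1}\Big)z_k\ell_k\le-\delta z_k\ell_k. \tag{20}$$

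By (ii), $\gamma_k+\gamma_{k+1}\le\ell_k^\nu$. So within segment $k$,
$$\|G(s')-G(s)\|\le M\ell_k^{\nu-1}|s'-s|\le M|s'-s|^\nu.$$
For two vertices with indices $i<j$,
$$\|g_j-g_i\|\le\ell_i^\nu+\ell_{j-1}^\nu\le2(T_j-T_i)^\nu.$$
Splitting an arbitrary interval at its first and last vertices shows that $G$ is $\nu$-Hölder with constant $2M+2$. Consequently,
$$\big|F(s')-F(s)-G(s)^T(X(s')-X(s))\big|=\Big|\int_s^{s'}(G(t)-G(s))^TX'(t)\,dt\Big|\le(2M+2)|s'-s|^{1+\nu}.$$

By (iii), $X$ is injective, and $F$ and $G$, viewed as functions on the path, satisfy (18) with $H$ depending only on $\delta$ and $\nu$. They are uniformly continuous, so they extend to the closure of the path with the same bounds. The extension theorem now gives $f$. The strong Wolfe conditions follow from (i) and (20), and the last assertion follows from (19). □

*Lemma 4:* If $\Phi_{\rm I}(\gamma)=1$, there is an admissible orbit for $\gamma$ such that $q_k=u_k/z_k$ satisfies (9) for Method I, and $g_{k+1}^Tg_k=g_{k+1}^Tu_k=0$ for all $k$.

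*Proof:* For $k\ge1$ we have $w_k^{-2}=w_{k-1}^{-2}+\gamma_k^{-2}$. So there is an $\alpha_k\in(0,\pi/2)$ with
$$\cos\alpha_k=w_k/w_{k-1},\qquad\sin\alpha_k=w_k/\gamma_k.$$
This will be the turning angle at vertex $k$. Mark the start and the sharp turns by
$$J=\{0\}\cup\{k\ge1:\cos\alpha_k\le1/4\}.$$
For $r\in J$, let $r^+$ be the next element of $J$, or $\infty$ if there is none.

*Step 1: The directions.* Choose orthonormal $u_0,v_0$ and put $e_0=u_0$. For $k\ge1$, let $r$ be the largest element of $J$ smaller than $k$. Put $e_k=\pm u_{k-1}\times v_{k-1}$, with the sign chosen so that $u_r^Te_k\ge0$, and set
$$u_k=\cos\alpha_k\,u_{k-1}+\sin\alpha_k\,e_k,\qquad v_k=-\sin\alpha_k\,u_{k-1}+\cos\alpha_k\,e_k.$$
Define $g_k=-\gamma_ke_k$ for $k\ge0$. Then $z_k=w_k$.

The pair $u_k,v_k$ is orthonormal and its span contains $e_k$. Hence $g_{k+1}$ is orthogonal to $g_k$ and to $u_k$. This gives (i), $\rho_{k+1}=1$ and $P_{k+1}u_k=u_k$. Dividing the formula for $u_k$ by $w_k$ gives $q_k=q_{k-1}-g_k/\gamma_k^2$, which is (9).

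*Step 2: Between sharp turns the directions stay in a cone.* We claim that, for $r\in J$,
$$u_r^Tu_k\ge\tfrac1{16}\quad(r\le k<r^+),\qquad u_r^Tu_{r^+}\ge0\quad\text{if }r^+<\infty. \tag{21}$$
Put $a_k=u_r^Tu_k$, $b_k=|u_r^Tv_k|$ and $c_k=|u_r^Te_{k+1}|$, so that $a_k^2+b_k^2+c_k^2=1$. We show by induction that
$$a_k\ge\tfrac1{16},\qquad b_k^2\le\tfrac{15}{16},\qquad c_k^2\le\tfrac{15}{16}\qquad(r\le k<r^+).$$
At $k=r$ the three numbers are $1,0,0$.

Let $r<k<r^+$, so that $\cos\alpha_k>1/4$. Write $(a_{k-1},c_{k-1})=R(\cos\psi,\sin\psi)$ with $0\le\psi<\pi/2$. Then $R=(1-b_{k-1}^2)^{1/2}\in[1/4,1]$. The sign rule gives $u_r^Te_k=c_{k-1}$, and so
$$a_k=R\cos(\psi-\alpha_k),\qquad b_k=R\,|\sin(\psi-\alpha_k)|.$$
Since $|\psi-\alpha_k|\le\max\{\psi,\alpha_k\}$, we obtain
$$a_k\ge\min\{a_{k-1},R\cos\alpha_k\}\ge\tfrac1{16},\qquad b_k^2\le\max\{c_{k-1}^2,\sin^2\alpha_k\}\le\tfrac{15}{16}.$$
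The vector $v_{k-1}$ is orthogonal to $u_k$ and $v_k$, so $e_{k+1}=\pm v_{k-1}$ and $c_k=b_{k-1}$. This completes the induction. At $k=r^+$, the sign rule still gives $a_k=a_{k-1}\cos\alpha_k+c_{k-1}\sin\alpha_k\ge0$. Thus (21) holds.

*Step 3: The lengths.* After each sharp turn we take a step at least twice as long as the whole preceding path:
$$\ell_k=\lambda_k+2T_k\quad(k\in J),\qquad\ell_k=\lambda_k\quad(k\notin J).$$
If $r\in J$ and $r^+<\infty$, then $T_{r^+}=3T_r+\sum_{r\le i<r^+}\lambda_i$. Also $w_{r^+}\le w_i/4$ for all $i<r^+$. Therefore
$$w_{r^+}T_{r^+}\le\frac34w_rT_r+\frac14\sum_{r\le i<r^+}w_i\lambda_i.$$
Sum this over finite initial parts of $J$, using $T_0=0$ and $\sum w_i\lambda_i\le1$. The result is $\sum_{r\in J}w_rT_r\le1$. Hence $\sum z_k\ell_k\le3\le2^{p+1}$, and (ii) holds.

*Step 4: Condition (iii).* Let $s<s'$, and let $r\in J$ satisfy $T_r\le s'\le T_{r^+}$. We first show that
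$$u_r^T(X(s')-X(s))\ge\frac{s'-s}{16}\qquad\text{if }s\ge T_r\text{ or }s'\ge T_{r+1}. \tag{22}$$
For $s\ge T_r$ this follows from (21). If $s<T_r$ and $s'\ge T_{r+1}$, then $\ell_r\ge2(T_r-s)$, and the left side is at least
$$-(T_r-s)+\ell_r+\frac{s'-T_{r+1}}{16}\ \ge\ \frac{(T_r-s)+\ell_r}3+\frac{s'-T_{r+1}}{16}\ \ge\ \frac{s'-s}{16}.$$
This proves (22), and hence (iii) in these cases.

It remains to treat $s<T_r\le s'<T_{r+1}$. Let $r^-$ be the element of $J$ preceding $r$, and put $D=\|X(s')-X(s)\|$. Apply (22) to $r^-$ and the pair $s,T_r$. Since $u_{r^-}^Tu_r\ge0$ by (21), we get
$$D\ge u_{r^-}^T(X(s')-X(s))\ge(T_r-s)/16.$$
Also $s'-T_r=\|X(s')-X(T_r)\|\le D+(T_r-s)$. Therefore $s'-s\le D+2(T_r-s)\le33D$. □

*Lemma 5:* If $\Phi_{\rm II}(\gamma)=1$, there is an admissible orbit for $\gamma$ such that $q_k=u_k/z_k$ satisfies (9) for Method II.

*Proof:* Let $\Pi=\{k\ge1:\gamma_k>\max(\gamma_{k-1},\gamma_{k+1})\}$ be the set of peaks. It contains no two consecutive integers. Fix a unit vector $\zeta$. We construct $g_k=-\gamma_ke_k$, with $\|e_k\|=1$, so that $\zeta^Tu_k=1/2$ for all $k$, and so that $u_k=e_k$ and $z_k=\gamma_k$ for $k\notin\Pi$.

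Start with any unit vector $u_0=e_0$ such that $\zeta^Tu_0=1/2$. Given $u=u_{k-1}$, write $\zeta=\frac12u+\frac{\sqrt3}2b$, where $b$ is a unit vector orthogonal to $u$. As $v$ runs over the unit vectors orthogonal to $u$, the product $\zeta^Tv$ takes every value in $[-\sqrt3/2,\sqrt3/2]$.

*Case 1: $k\in\Pi$.* Here $u=e_{k-1}$ and $\mu_k=1$. Define $\alpha\in(0,\pi/2)$ by $\tan\alpha=\gamma_{k-1}/\gamma_k$, and choose $e_k\perp u$ with $\zeta^Te_k=\frac12\tan(\alpha/2)$. Then $\rho_k=1$, and (9) gives
$$u_k=\cos\alpha\,u+\sin\alpha\,e_k,\qquad z_k=(\gamma_{k-1}^{-2}+\gamma_k^{-2})^{-1/2}.$$
It follows that $\zeta^Tu_k=1/2$, and that
$$e_k^T\big(\zeta-\tfrac12u_k\big)=\tfrac12\big(\tan(\alpha/2)-\sin\alpha\big)<0. \tag{23}$$

*Case 2: $k-1\in\Pi$.* By (23), $e_{k-1}^Tb<0$. So the sign in
$$e_k=b/\sqrt3\pm\sqrt{2/3}\;u\times b$$
can be chosen to make $e_k^Te_{k-1}<0$. Then $\rho_k=0$, $u_k=e_k$ and $\zeta^Tu_k=1/2$.

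*Case 3: $k-1\notin\Pi$ and $k\notin\Pi$.* Put $\kappa=\min\{1/2,\sigma\gamma_{k-1}/\gamma_k\}$. Choose a unit vector $v\perp u$ with $\zeta^Tv=\frac12\sqrt{(1+\kappa)/(1-\kappa)}$, and set
$$e_k=-\kappa u+\sqrt{1-\kappa^2}\,v.$$
Since $u=e_{k-1}$, we have $e_k^Te_{k-1}=-\kappa<0$. Again $\rho_k=0$, $u_k=e_k$ and $\zeta^Tu_k=1/2$.

In Cases 1 and 2, $g_k^Tu_{k-1}=0$. In Case 3, $0<g_k^Tu_{k-1}=\kappa\gamma_k\le\sigma z_{k-1}$. Thus (i) holds. Take $\ell_k=\lambda_k$. Then $\zeta^TX(s)=s/2$, which gives (iii).

For (ii), put $B_0=\gamma_0^{1+p}$ and $B_k=\gamma_k^p\min\{\gamma_{k-1},\gamma_k\}$ for $k\ge1$, so that $\sum B_k\le1$. If $\gamma_{k+1}\ge\gamma_k$, then $z_k\lambda_k\le2^p\gamma_k\gamma_{k+1}^p=2^pB_{k+1}$. If $\gamma_{k+1}<\gamma_k$, then $k=0$, or $k\in\Pi$, or $\gamma_k\le\gamma_{k-1}$. In each of these cases $z_k\gamma_k^p\le B_k$, so $z_k\lambda_k\le2^pB_k$. Hence $\sum z_k\ell_k\le2^{p+1}$. □

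*Theorem 2:* Let $n\ge3$, $0<\delta<\sigma<1$ and $0<\nu\le1$. For each of Methods I and II,
$$\text{a positive sequence }\gamma\text{ is attainable in }\mathbb R^n\iff\Phi(\gamma)<\infty.$$
If $\Phi(\gamma)<\infty$, then $\gamma$ is attained with strong Wolfe steps on a bounded function whose gradient is $\nu$-Hölder on all of $\mathbb R^n$, and
$$L^p\Delta\le C_2\Phi(\gamma), \tag{24}$$
where $C_2$ depends only on $\delta$ and $\nu$. For Method I, each step of this run ends at the first stationary point along its search ray.

*Proof:* Necessity is Theorem 1. For sufficiency, note that multiplying $f$ by $a>0$ divides each $q_k$ in (9) by $a$. It therefore preserves the search rays and the Wolfe points. It multiplies $\gamma$ by $a$, and it multiplies both sides of (24) by $a^{1+p}$. So we may assume $\Phi(\gamma)=1$.

Take the orbit from Lemma 4 or Lemma 5 and the function from Lemma 3, and start at $x_0=0$. If the method has visited $X(T_0),\dots,X(T_k)$, then (9) shows that $d_k$ is a positive multiple of the orbit direction $u_k$. The step $t_k=\ell_k/\|d_k\|$ is a strong Wolfe step and leads to $X(T_{k+1})$. By induction, the run has gradient norms $\gamma$. The remaining assertions follow from Lemmas 3 and 4. For $n>3$, let $f$ be independent of the additional variables. □

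By (17) and (24), $\Phi(\gamma)$ equals, up to constant factors, the infimum of $L^p\Delta$ over all problems on which the curve $\gamma$ occurs. The next result shows that Method I needs three dimensions. Write $m_k=\min_{i\le k}\gamma_i$.

*Proposition 1:* If $n\le2$ and Assumption A holds, Method I satisfies $\sum_km_k^{1+p}\le3C_0L^p\Delta$. Hence $\gamma_k=(k+1)^{-1/(1+p)}$ is attainable by Method I exactly when $n\ge3$.

*Proof:* Put $h_0=0$ and $h_k=\rho_kP_kq_{k-1}$, so that $q_k=-g_k/\gamma_k^2+h_k$ and $h_k\perp g_k$. Let $\psi$ be the angle between $g_k$ and $g_{k-1}$, and let $t=\gamma_k/\gamma_{k-1}$. Since $n\le2$, we have $\|P_kh_{k-1}\|=|\cos\psi|\,\|h_{k-1}\|$. If $\rho_k>0$, then $\cos\psi\ge0$ and
$$\rho_k\cos\psi=\Big(1-\frac{\cos\psi}t\Big)\cos\psi\le\min\{1,t/4\}\le\frac{\sqrt t}2.$$
In all cases, therefore,
$$\|h_k\|\le\frac1{\gamma_{k-1}}+\frac12\Big(\frac{\gamma_k}{\gamma_{k-1}}\Big)^{1/2}\|h_{k-1}\|.$$
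Induction gives $\|h_k\|\le2\gamma_k^{1/2}m_k^{-3/2}$, and so $1/z_k\le3\gamma_k^{1/2}m_k^{-3/2}$. As $p\ge1$, this yields $z_k\gamma_k^p\ge m_k^{1+p}/3$, and (16) proves the bound.

The stated sequence violates this bound. On the other hand, it has $\lambda_kw_k=O(k^{-3/2})$, so Theorem 2 applies when $n\ge3$. □

## V. APPLICATION IN CONVERGENCE RATES

Theorem 2 turns questions about the gradient norms into questions about two numerical series. We first determine all possible rates for the smallest gradient norm.

*Corollary 1:* Let $n\ge3$. A positive nonincreasing sequence $(m_k)$ is the running minimum of an attainable sequence if and only if
$$\sum_k\frac{m_k^{1+p}}{\sqrt{k+1}}<\infty\quad\text{(Method I)},\qquad\sum_km_k^{1+p}<\infty\quad\text{(Method II)}.$$

*Proof:* Necessity follows from Theorem 1, since $\gamma_k\ge m_k$ and $w_k\ge m_k/\sqrt{k+1}$. For sufficiency take $\gamma=m$. The claim for Method II is then immediate from (11). For Method I, put $j=\lfloor k/2\rfloor$. The terms with indices $j,\dots,k$ give $w_k\le m_j/\sqrt{j+1}$. Thus $\lambda_kw_k\le2^pm_j^{1+p}/\sqrt{j+1}$, and each $j$ occurs twice. □

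For Lipschitz gradients, the curve $(k+1)^{-a}$ is therefore attainable by Method I exactly when $a>1/4$, and by Method II exactly when $a>1/2$. The quantitative bounds also give the worst-case iteration counts.

*Corollary 2:* Let Assumption A hold, let $\epsilon>0$, and put $\Lambda=L^p\Delta\,\epsilon^{-1-p}$. If $\gamma_0,\dots,\gamma_N\ge\epsilon$, then
$$N+1\le(C_0\Lambda)^2\quad\text{(Method I)},\qquad N+1\le\sqrt2\,C_0\Lambda\quad\text{(Method II)}.$$
For $n\ge3$ and all $N$ and $\epsilon$, these bounds are attained up to factors depending only on $\delta,\sigma,\nu$.

*Proof:* For $k\le N$, Lemma 1 gives $z_k\ge\epsilon/\sqrt{N+1}$ for Method I and $z_k\ge\epsilon/\sqrt2$ for Method II. Insert these bounds in (16).

For sharpness, let $\gamma_k=\epsilon$ for $k\le N$ and $\gamma_k=2^{N-k}\epsilon$ for $k>N$. Then $\Phi_{\rm I}(\gamma)\le2^{p+2}\epsilon^{1+p}\sqrt{N+1}$ and $\Phi_{\rm II}(\gamma)\le(N+2)\epsilon^{1+p}$. Now apply (24). □

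For neither method can $\liminf\gamma_k=0$ be improved to $\gamma_k\to0$. For Method I, the small gradients may even be confined to an arbitrarily sparse set of iterations.

*Corollary 3:* Let $n\ge3$, and let $S$ be an infinite set of indices.

1) Every bounded positive sequence can be made attainable by Method I by changing only its terms with indices in $S$.
2) Method II has an attainable sequence with $\gamma_k=1$ for all $k\in S$ if and only if $S$ contains only finitely many pairs of consecutive integers.

*Proof:* For 1), write $S=\{k_1<k_2<\cdots\}$ and put $\gamma_{k_j}=2^{-j}/(k_{j+1}-k_j)$. Since $w_k\le\gamma_{k_j}$ for $k\ge k_j$, we get $\sum_{k\ge k_1}w_k\le1$. The $\lambda_k$ are bounded, so $\Phi_{\rm I}(\gamma)<\infty$.

For 2), each consecutive pair in $S$ contributes $1$ to the series in (11), which proves necessity. Conversely, put $\gamma_k=2^{-k}$ for $k\notin S$. Every term of the series that does not come from such a pair is then at most $2^{1-k}$. □

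## VI. APPLICATION IN HYBRID METHODS

The hybrid methods of Hu and Storey [21] and of Gilbert and Nocedal [17] use (2) with $\theta_k=1$ and, respectively,
$$\beta_k=\max\{0,\min\{\beta_k^{PRP},\beta_k^{FR}\}\},\qquad\beta_k=\max\{-\beta_k^{FR},\min\{\beta_k^{PRP},\beta_k^{FR}\}\}. \tag{25}$$
Their classical convergence theorems conclude that $\liminf\gamma_k=0$. They turn out to have the same convergence curves as sRMIL+.

*Theorem 3:* Let $0<\delta<\sigma<1/2$, and run either method (25) with strong Wolfe steps. Under Assumption A, every nonterminating run satisfies $\Phi_{\rm I}(\gamma)\le CL^p\Delta$, where $C$ depends only on $\delta,\sigma,\nu$. If $n\ge3$, every positive sequence with $\Phi_{\rm I}(\gamma)<\infty$ is attainable with such steps.

*Proof:* Both rules give $|\beta_k|\le\min\{\beta_k^{FR},|\beta_k^{PRP}|\}$. Put $\xi_k=-g_k^Td_k/\gamma_k^2$ and $Q_k=\|d_k\|/\gamma_k^2$, so that $z_k=\xi_k/Q_k$.

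As in [15], [17], the strong Wolfe condition gives $|\xi_k-1|\le\sigma\xi_{k-1}$. Since $\xi_0=1$, induction yields
$$\frac{1-2\sigma}{1-\sigma}\le\xi_k\le\frac1{1-\sigma}. \tag{26}$$
The identity $\|d_k\|^2=(2\xi_k-1)\gamma_k^2+\beta_k^2\|d_{k-1}\|^2$ then gives $Q_k^2\le3\gamma_k^{-2}+Q_{k-1}^2$. Hence $z_k\ge(1-2\sigma)w_k/\sqrt3$.

Next, $|\beta_{k+1}|\le\gamma_{k+1}\|y_k\|/\gamma_k^2$. Together with (14) and (26), this gives
$$\gamma_{k+1}Q_{k+1}\le1+\|y_k\|Q_k\le\frac{2\|y_k\|}{(1-\sigma)z_k}.$$
By (26) again, (12) holds with $K=2/(1-2\sigma)$. Lemma 2 and the proof of Theorem 1 now give the bound on $\Phi_{\rm I}$.

For the converse, use the function constructed for Method I in Theorem 2. Consecutive gradients on its orbit are orthogonal, so both rules (25) give $\beta_k=\beta_k^{FR}$. Thus $d_k/\gamma_k^2$ obeys the recursion $q_k=q_{k-1}-g_k/\gamma_k^2$ of Lemma 4, and the hybrid methods can follow the same orbit. □

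## VII. CONCLUSION

For objectives that are bounded below and have a Lipschitz or Hölder gradient, the conclusion $\liminf\|g_k\|=0$ for sRMIL+ has been replaced by a condition that is necessary in every dimension and sufficient for $n\ge3$. Corresponding descriptions hold for the variant (7) and, with strong Wolfe steps and $\sigma<1/2$, for two classical hybrid methods.

The sufficiency proofs use nonconvex functions whose level sets may be unbounded, as the hypotheses of [4] allow. They do not determine the attainable curves for convex objectives, for bounded level sets, or in the plane.
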